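# Critical margins for prototype-based classification in curved spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bounds for prototype classifiers on a metric space usually involve its covering numbers. We determine, for two families of curved spaces, how large the margin must be for this dependence to disappear. Say that $k$ prototypes with binary labels classify a point with *ratio* $\lambda$ if every wrongly labeled prototype is at least $\lambda$ times as far from it as the nearest correctly labeled one. We prove that such classifiers can be learnt in all Hadamard (complete CAT(0)) spaces, with a sample size independent of the space, if and only if $\lambda>\sqrt2$. For $\sqrt2<\lambda\le2$, the worst-case sample size at fixed accuracy is of order $k/(\lambda-\sqrt2)$, up to a logarithmic factor. For each fixed $\lambda>\sqrt2$, noise-free data can be learnt in polynomial time, given access to distances and geodesics. For learners that see only the distances between data points, the threshold is $2$. In the quadratic Wasserstein spaces over $\mathbb R^n$, $n\ge3$, the threshold for unrestricted learners is $\sqrt3$. For even $k$, we also find the critical margin of the sphere-of-influence classifiers of Anthony and Ratsaby, in both families and in arbitrary metric spaces.

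*Keywords:* Classification, prototypes, margin, curvature, generalization error

## 1. Introduction

In Euclidean space, a fixed margin makes the error of a prototype classifier independent of the dimension [14]. This is a standard explanation of the success of Learning Vector Quantization (LVQ). Anthony and Ratsaby [5] sought a corresponding theory for data in general metric spaces. They introduced classifiers in which each prototype acts within a 'sphere of influence', and bounded their error in terms of the margin. Their bound, like those of [6, 17], depends on the size of the space. It contains a covering number, which is typically exponential in the dimension. We ask when that term can be removed.

Ashlagi, Livni, Moran and Waknine [8] showed what the triangle inequality alone can achieve. Suppose that the positive points lie within distance $r$ of an unknown centre and the negative points lie beyond distance $\lambda r$. Learning is then possible in every metric space if $\lambda>3$, and impossible in some metric space if $\lambda<3$. The non-Euclidean spaces used for data have more structure than this. Hyperbolic spaces, phylogenetic tree spaces and covariance matrices with the affine-invariant metric are all Hadamard spaces, that is, spaces of non-positive curvature. Probability distributions with the quadratic Wasserstein distance form a space of non-negative curvature.

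In this paper we show that the critical ratio is $\sqrt2$ for Hadamard spaces and $\sqrt3$ for Wasserstein spaces. We also show that, in any class of metric spaces, the critical ratio is the same for $k$ prototypes as for a single sphere. It also yields a margin above which the covering number in the bound of [5] can be dispensed with.

For Hadamard spaces we go further. We find exactly how many points spheres can shatter, in the worst case, at every ratio. Above $\sqrt2$, each prototype can be replaced by a weighted one obtained from boundedly many LVQ-like steps towards sample points. This gives a nearly optimal error bound and, for fixed ratio and noise-free data, a polynomial-time algorithm. The ability to move along geodesics is essential. A learner that sees only the distances between data points, as in relational LVQ [18], succeeds in all Hadamard spaces precisely when the ratio exceeds $2$.

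## 2. Prototypes, ratios and margins

Let $(\mathcal X,d)$ be a metric space, of any diameter and dimension. A set of prototypes $\Pi$ consists of two disjoint non-empty subsets $\Pi^+,\Pi^-$ of $\mathcal X$, with at most $k\ge2$ points in total. For $p\in\Pi$, let $r(p)$ be the distance from $p$ to the nearest prototype of opposite label. This is the radius of the sphere of influence of $p$. The discriminant of [5] is

$$f_\Pi(x)=\sum_{p\in\Pi^+}\left[1-\frac{d(x,p)}{r(p)}\right]_+-\sum_{p\in\Pi^-}\left[1-\frac{d(x,p)}{r(p)}\right]_+ .$$

We say that $\Pi$ classifies an example $(x,b)\in\mathcal X\times\{-1,1\}$ *with margin* $\gamma>0$ if $bf_\Pi(x)\ge\gamma$. We say that it does so *with ratio* $\lambda>1$ if

$$d(x,\Pi^{-b})\ge\lambda\, d(x,\Pi^{b}).$$

The second condition says that the relative margin of generalized LVQ [21] is at least $(\lambda-1)/(\lambda+1)$. Neither condition changes when the metric is rescaled. Throughout, $C$ denotes an absolute constant whose value may vary.

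Suppose that $\Pi$ classifies a finite set of examples with ratio $\lambda$. Assign each point to a nearest prototype of its own label, and call the points assigned to $p$ its *cell*. The radius of influence sets the scale of the cell.

**Lemma 2.1.** *If $x$ is in the cell of $p$, and $q$ is any prototype of the opposite label, then*

$$d(x,p)\le\frac{r(p)}{\lambda-1},\qquad d(x,q)\ge\frac{\lambda\,r(p)}{\lambda+1}. \tag{1}$$

*Suppose also that $\lambda>\sqrt2$ and that no cell is empty. Let $\rho(x)$ be the distance from $x$ to the nearest oppositely labeled example. Then there are examples of both labels within distance $3.5\,r(p)$ of $p$, and*

$$r(p)/6\le\rho(x)\le6\,r(p). \tag{2}$$

**Proof:** Let $q_0$ be an opposite prototype at distance $r(p)$ from $p$. Then $\lambda d(x,p)\le d(x,q_0)\le d(x,p)+r(p)$. Also $r(p)\le d(p,q)\le(1+1/\lambda)d(x,q)$. This proves (1).

If $\lambda>\sqrt2$, then $1/(\lambda-1)<2.5$. Since $r(q_0)\le r(p)$, the cells of $p$ and $q_0$ both lie within $3.5\,r(p)$ of $p$. Hence $\rho(x)\le6r(p)$.

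Finally, let $x'$ be in the cell of an opposite prototype $q$, and put $t=d(x,p)$ and $t'=d(x',q)$. Then $\lambda t\le d(x,x')+t'$ and $\lambda t'\le d(x,x')+t$. Adding these gives $t+t'\le5d(x,x')$. So $r(p)\le d(p,q)\le6d(x,x')$. □

When both labels occur among the examples, prototypes with empty cells can be deleted without reducing the ratio.

## 3. Generalization performance of the classifiers

### 3.1. The learning model and three dimensions

A training sample $\mathbf z$ consists of $m\ge2$ independent examples $(x_i,b_i)$ drawn from a distribution $P$ on $\mathcal X\times\{-1,1\}$. We make the usual measurability assumptions. The true and sample errors of a classifier $h$ are $\mathrm{er}_P(h)$ and $\mathrm{er}_{\mathbf z}(h)$. We write $\mathrm{er}^\lambda_{\mathbf z}(\Pi)$ for the fraction of the sample not classified with ratio $\lambda$, and $\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)$ for the fraction not classified with margin $\gamma$. A distribution is *noise-free*, for a given ratio or margin, if some $\Pi$ classifies almost every example with that ratio or margin.

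Let $V_{k,\lambda}(\mathcal X)$ be the supremum of the sizes of finite sets every labeling of which is classified with ratio $\lambda$ by some $\Pi$. Define $U_{k,\gamma}(\mathcal X)$ in the same way using margin $\gamma$. These are VC-dimensions of partial concept classes, and they govern noise-free learning. If the relevant dimension is $V$, some learner has error at most $C(V+\ln(1/\delta))/m$ with probability $1-\delta$. If $V\ge2$, every learner has worst-case expected error of order at least $\min(1,V/m)$ [1, 3].

We also need a dimension for a single sphere. Call $x_1,\dots,x_N$ *$\lambda$-shattered* if for every $S\subseteq[N]$ there are $y_S\in\mathcal X$ and $r_S>0$ such that

$$d(x_i,y_S)\le r_S\quad(i\in S),\qquad d(x_i,y_S)\ge\lambda r_S\quad(i\notin S).$$

Let $D_\lambda(\mathcal X)$ be the supremum of such $N$. The *critical ratio* $\lambda^*$ of a class of spaces is the infimum of the $\lambda>1$ for which $D_\lambda$ is bounded over the class.

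As in [8], we always have $\lambda^*\le3$. Indeed, suppose $N\ge3$, and let $S$ consist of two points realizing the diameter $\Delta$ of the set. Then $\Delta\le2r_S$, so every point lies within $3r_S$ of $y_S$.

### 3.2. Three known results

The first is the quasipolynomial Sauer–Shelah lemma of Alon, Hanneke, Holzman and Moran [3], applied to spheres.

**Theorem 3.1.** *Suppose that $D=D_\mu(\mathcal X)$ is finite, and let $K\subseteq\mathcal X$ have $n$ points. There is a family $\mathcal A$ of subsets of $K$, with $\ln|\mathcal A|\le C(D+1)\ln^2(2n)$, such that for every $y\in\mathcal X$ and $r>0$ some $A(y,r)\in\mathcal A$ satisfies*

$$\{x\in K:d(x,y)\le r\}\subseteq A(y,r)\subseteq\{x\in K:d(x,y)<\mu r\}.$$

The second is a consequence of Bartlett's relative deviation bound [10].

**Theorem 3.2.** *Fix $\gamma>0$ and a class $F$ of real functions. Suppose that, on any $2m$ points, there are $\mathcal N$ vectors such that each $f\in F$ is at sup-distance less than $\gamma/2$ from one of them. Then, with probability at least $1-\delta$, every $f\in F$ satisfies*

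$$\mathrm{er}_P(\mathrm{sgn}f)\le2\,\mathrm{er}^\gamma_{\mathbf z}(f)+\frac Cm\ln\frac{4\mathcal N}{\delta}.$$

The third is a form of the sample compression bound [20].

**Theorem 3.3.** *Suppose that a fixed rule builds a classifier from a list of $n$ examples in the sample and one of $M$ auxiliary values. With probability at least $1-\delta$, every classifier $h$ so built satisfies*

$$\mathrm{er}_P(h)\le3\,\mathrm{er}_{\mathbf z}(h)+\frac Cm\left(n\ln m+\ln\frac M\delta\right).$$

**Proof:** We may assume $n\le m/3$. Fix the list of indices and the auxiliary value, and condition on the listed examples. The other $m'\ge2m/3$ examples are independent of $h$. By Chernoff's bound, $h$ errs on at most $m'\mathrm{er}_P(h)/2$ of them with probability at most $\exp(-m'\mathrm{er}_P(h)/8)$. A union bound over the $m^nM$ choices gives the result. □

## 4. Critical ratios

### 4.1. Hadamard spaces

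A *Hadamard space* is a complete geodesic space in which the point $c$ lying a fraction $\alpha$ of the way from $x$ to $x'$ satisfies

$$d(c,z)^2\le(1-\alpha)d(x,z)^2+\alpha d(x',z)^2-\alpha(1-\alpha)d(x,x')^2 \tag{3}$$

for every $z$. We use the following standard facts [13, 22]. Balls are convex. Products of Hadamard spaces, with the Pythagorean metric, are Hadamard. So are spaces obtained by gluing Hadamard spaces along isometric closed convex subsets, and the pieces keep their distances. Finally, $F(z)=\sum_{i=1}^Nd(z,x_i)^2$ has a unique minimizer $o$, the *barycentre*, and

$$F(z)\ge F(o)+N\,d(z,o)^2\quad\text{for all }z. \tag{4}$$

The constant $\sqrt2$ in the next theorem arises as it does in the Euclidean furthest-neighbour estimate of Goel, Indyk and Varadarajan [16].

**Theorem 4.1.** *For $\lambda>\sqrt2$, the largest value of $D_\lambda(\mathcal X)$ over all Hadamard spaces is*

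$$\left\lfloor2+\frac2{\lambda^2-2}\right\rfloor .$$

*For $\sqrt2<\lambda\le2$, some Hadamard space has $V_{k,\lambda}\ge\lfloor k/2\rfloor\lfloor1+2/(\lambda^2-2)\rfloor$.*

**Proof:** Let $x_1,\dots,x_N$ be $\lambda$-shattered, with $N\ge3$, and let $F$ and $o$ be as above. Choose $j$ to minimize $a=d(x_j,o)$. Put $F'(z)=F(z)-d(z,x_j)^2$, let $o'$ minimize $F'$, and put $t=d(o,o')$. Applying (4) to both $F'$ and $F$ gives

$$(N-1)t^2\le F'(o)-F'(o')\le(a+t)^2-a^2-Nt^2=2at-(N-1)t^2 .$$

Hence $t\le a/(N-1)$ and $F'(o)-F'(o')\le a^2/(N-1)$. By the choice of $j$, we have $F'(o)\ge(N-1)a^2$. Writing $v=F'(o')/(N-1)$, we obtain

$$v\ge\frac{N(N-2)}{(N-1)^2}a^2,\qquad d(x_j,o')^2\le\frac{N^2a^2}{(N-1)^2}\le\frac N{N-2}\,v .$$

Take $S=[N]\setminus\{j\}$. By (4), $d(y_S,o')^2+v\le r_S^2$. The Cauchy–Schwarz inequality now gives

$$\lambda r_S\le d(y_S,o')+d(o',x_j)\le r_S\sqrt{1+\frac N{N-2}} .$$

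So $\lambda^2\le2(N-1)/(N-2)$, which is the upper bound.

For the lower bounds, let $x_1,\dots,x_N$ be the standard basis of $\mathbb R^N$. For each non-empty $S$, of size $s$, let $E_S$ be the affine hull of $\{x_i:i\in S\}$. Glue a new half-space $E_S\times[0,\infty)$ to $\mathbb R^N$ along $E_S$. Let $y_S$ lie in this half-space at height $h$ above the centroid of $\{x_i:i\in S\}$. For $j\notin S$, the centroid is the point of $E_S$ nearest to both $y_S$ and $x_j$. Therefore

$$d(y_S,x_i)=\sqrt{h^2+1-1/s}\quad(i\in S),\qquad d(y_S,x_j)=h+\sqrt{1+1/s}\quad(j\notin S).$$

For $2\le s\le N-1$, the choice $h=(1-1/s)/\sqrt{1+1/s}$ makes the squared ratio of these distances $2s/(s-1)\ge2(N-1)/(N-2)$. Sets of size $0$, $1$ or $N$ can be realized with any ratio. This proves the first statement.

Now take $h=\sqrt{1+1/s}$ instead. The first distance is then always $\sqrt2$, and the second is at least $2\sqrt{N/(N-1)}$. Let $y_\emptyset$ be a distant point. The prototypes $y_S$ and $y_{[N]\setminus S}$ classify the labeling $S$ with ratio $\lambda$ whenever $\lambda^2\le2N/(N-1)$. Attaching $\lfloor k/2\rfloor$ copies of this space to a line, far apart, proves the second statement. □

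### 4.2. Hard configurations in familiar spaces

A *$\lambda$-pattern of size $N$* consists of points $x_1,\dots,x_N$ and, for each $S\subseteq[N]$, two points $p_S,q_S$, with the following distances up to a common scale:

$$d(p_S,q_S)=\lambda,\qquad\big(d(x_i,p_S),d(x_i,q_S)\big)=\begin{cases}(1,\lambda)&i\in S,\\(\lambda,1)&i\notin S.\end{cases}$$

The points $x_i$ are then $\lambda$-shattered. The pair $p_S,q_S$ classifies the labeling $S$ with ratio $\lambda$ and with margin $1-1/\lambda$.

Write $\mathcal W_n$ for the space of probability measures on $\mathbb R^n$ with finite second moment, under the quadratic Wasserstein distance.

**Theorem 4.2.**

*(a) The space of phylogenetic trees with $2N+4$ leaves contains a $\sqrt2$-pattern of size $N$.*

*(b) The space $\ell_\infty$ contains $3$-patterns of every size.*

*(c) The space $\mathcal W_3$ contains $\sqrt3$-patterns of every size, up to distortion arbitrarily close to $1$.*

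*(d) The positive definite $n\times n$ matrices, with the metric $\|\log(A^{-1/2}BA^{-1/2})\|_F$, have $V_{2,\lambda}\ge n-1$ for every $\lambda<\sqrt2$.*

**Proof:** (a) Tree space is a Hadamard space [12]. A tree with one internal edge, of length $1$, is given by a split of the leaves into two parts of size at least two. Two splits are *compatible* if some part of one is disjoint from some part of the other. Two distinct such trees are at distance $\sqrt2$ if their splits are compatible, and at distance $2$ otherwise [12].

Name the leaves $i,i'$ for $i\in[N]$, and $a,b,c,e$. Specifying each split by one of its parts, put

$$x_i=\{i,i'\},\qquad p_S=[N]\cup\{i':i\in S\}\cup\{a,b\},\qquad q_S=[N]\cup\{i':i\notin S\}\cup\{a,c\}.$$

The four extra leaves make $p_S$ and $q_S$ incompatible. The split $x_i$ is compatible with $p_S$ exactly when $i\in S$, and with $q_S$ exactly when $i\notin S$.

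(b) Form the bipartite graph joining $x_i$ to $p_S$ when $i\in S$, and to $q_S$ when $i\notin S$. Its path metric, truncated at $3$, is a $3$-pattern. Every finite metric space embeds isometrically in $\ell_\infty$.

(c) Andoni, Naor and Neiman [4, Theorem 1] proved that the square root of any finite metric embeds in $\mathcal W_3$ with distortion arbitrarily close to $1$. Apply this to (b).

(d) For $i<n$, let $x_i=\exp(te_ie_i^\top)$. For $S\subseteq[n-1]$, let $y_S=\exp(-tww^\top)$, where $w$ is the unit vector proportional to the indicator of $[n]\setminus S$. If $i\in S$, then $w\perp e_i$, and the distance is $\sqrt2\,t$. If $i\notin S$, the largest eigenvalue of $y_S^{-1}x_i$ is at least $(w^\top y_S^{-1/2}x_i^{1/2}e_i)^2\ge e^{2t}/n$, so the distance is at least $2t-\ln n$. Take $t$ large, and use the prototypes $y_S$ and $y_{[n-1]\setminus S}$. □

### 4.3. Wasserstein spaces

Inequality (4) fails in $\mathcal W_n$ for $n\ge2$, and we use a random walk in its place.

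**Theorem 4.3.** *For $\lambda>\sqrt3$ and every $n$, we have $D_\lambda(\mathcal W_n)\le9\lambda^4/(\lambda^2-3)^2$.*

**Proof:** Let $(Z_t)$ be a stationary reversible Markov chain on a finite set, and attach a measure $\mu_u\in\mathcal W_n$ to each state $u$. Then

$$\mathbb E\,d(\mu_{Z_0},\mu_{Z_3})^2\le3\,\mathbb E\,d(\mu_{Z_0},\mu_{Z_1})^2 . \tag{5}$$

This is a case of a theorem of Zolotov [23], and we recall why it holds. Choose optimal couplings $\pi_{uv}$ of $\mu_u$ and $\mu_v$, with $\pi_{vu}$ the transpose of $\pi_{uv}$. Draw $\xi_0$ from $\mu_{Z_0}$, and draw $\xi_{t+1}$ from $\pi_{Z_tZ_{t+1}}$ conditioned on $\xi_t$. Given the states, $\xi_t$ has law $\mu_{Z_t}$. The chain $(Z_t,\xi_t)$ is stationary and reversible, so its transition operator $Q$ is a self-adjoint contraction, and $I-Q^3\le3(I-Q)$. Applying this to the coordinates of $\xi$ gives $\mathbb E|\xi_3-\xi_0|^2\le3\,\mathbb E|\xi_1-\xi_0|^2$, and (5) follows.

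Now let $x_1,\dots,x_N$ be $\lambda$-shattered, and put $s=\lceil\sqrt N\rceil$. Consider the simple random walk on the incidence graph between the elements of $[N]$ and its $s$-element subsets. Attach $x_i$ to $i$ and $y_S$ to $S$. Let $R>0$ be the average of $r_S^2$ over these subsets. The right side of (5) is at most $3R$.

By reversibility, the left side can be computed from a walk started at a uniformly chosen subset $S$. This walk visits $j\in S$, then a subset containing $j$, and then an element $i$ of that subset. With probability $1/s$ we have $i=j$, and otherwise $i$ is uniform on $[N]\setminus\{j\}$. So, for each $S$, the probability that $i\in S$ is at most $1/s+s/N\le3/\sqrt N$. Thus $\lambda^2(1-3/\sqrt N)R\le3R$, which is the result. □

### 4.4. From one sphere to many prototypes

**Theorem 4.4.** *Let $1<\mu<\lambda$. If $D=D_\mu(\mathcal X)$ is finite, then $V_{k,\lambda}(\mathcal X)\le CL\ln^2L$, where*

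$$L=k(D+1)(J+1),\qquad J=\left\lceil\frac{\ln((\lambda+1)/(\lambda-1))}{\ln(\lambda/\mu)}\right\rceil .$$

*Conversely, if $D_\lambda$ is unbounded over a class of spaces, then so is $V_{2,\mu}$.*

**Proof:** Let $K$ have $N$ points, let $\mathcal A$ be given by Theorem 3.1, and suppose that $\Pi$ classifies a labeling of $K$ with ratio $\lambda$. For $p\in\Pi$ and $0\le j\le J$, put $r_j(p)=(\lambda/\mu)^jr(p)/(\lambda+1)$. List the sets $A(p,r_j(p))$ in order of increasing radius, each carrying the label of $p$. We claim that every point has the label of the first set containing it.

Let $x$ be in the cell of $p$. By (1) there is a least $j\le J$ with $d(x,p)\le r_j(p)$, and then $x\in A(p,r_j(p))$. Every opposite prototype $q$ has $d(x,q)\ge\mu r_j(p)$. For $j=0$ this follows from (1), and for $j\ge1$ it follows from $d(x,q)\ge\lambda d(x,p)>\lambda r_{j-1}(p)$. So no oppositely labeled set of radius at most $r_j(p)$ contains $x$, and the claim holds.

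There are therefore at most $(2|\mathcal A|)^{k(J+1)}$ such labelings. If all $2^N$ occur, then $N\le CL\ln^2(2N)$, which gives the bound.

For the converse, take a large $\lambda$-shattered set whose diameter $\Delta$ is realized by $x_1,x_2$. Consider the $2^{N-3}$ sets $S$ that contain $1$ and $2$ but not $3$. For these, $\Delta/2\le r_S\le\Delta/(\lambda-1)$. So a fraction of them, depending only on $\lambda$ and $\mu$, have radii within a factor $\lambda/\mu$ of one another. By the Sauer–Shelah lemma, this subfamily shatters an index set $I$ whose size tends to infinity with $N$. Given a labeling of $I$, take two members of the subfamily whose traces on $I$ are the two label classes. Their centres classify the labeling with ratio $\mu$. □

We next cover the discriminants. The precise scale of the cover matters here, as it does in the study of fat-shattering in [2].

**Theorem 4.5.** *Suppose that $D=D_\mu(\mathcal X)$ is finite, and let $J\ge1$ be an integer. On any $n$ points there are at most $\exp(CkJ(D+1)\ln^2(2n))$ vectors such that every $f_\Pi$ is within sup-distance*

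$$\frac k2\left(1-\frac1\mu+\frac1J\right)$$

*of one of them.*

**Proof:** The influence of $p$ at $x$ is $1-u(x)$, where $u(x)=\min\{d(x,p)/r(p),1\}$. With the notation of Theorem 3.1, let $\hat u(x)$ be the least $j/J$, for $1\le j\le J$, such that $x\in A(p,jr(p)/J)$. If there is none, put $\hat u(x)=1$. Then

$$\hat u(x)-1/J\le u(x)\le\min\{\mu\hat u(x),1\}.$$

This interval has length at most $1-1/\mu+1/J$. Replace $u(x)$ by its midpoint, for each prototype. The resulting vector is determined by at most $kJ$ members of $\mathcal A$ and the labels of the prototypes. □

## 5. Prototypes built from the sample

In this section $\mathcal X$ is a Hadamard space. We show that an arbitrary prototype can be imitated using a few points of its cell.

### 5.1. Averaging along geodesics

The *running average* of a list $u_1,\dots,u_L$ is obtained by starting at $u_1$ and, for $n=2,\dots,L$, moving a fraction $2/(n+1)$ of the way towards $u_n$. These are the attraction steps of LVQ. The following proof adapts the enclosing-ball iteration of [7, 9], with the step sizes of [19].

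**Lemma 5.1.** *Let $K\subseteq\mathcal X$ be finite and non-empty, with diameter at most $\Delta$. Let $p\in\mathcal X$, and let $T\ge1$ be an integer. Some running average $c$ of at most $2T$ points of $K$ satisfies*

$$d(x,c)^2+d(c,p)^2\le d(x,p)^2+8\Delta^2/T\qquad\text{for all }x\in K.$$

**Proof:** Put $\Psi(z)=\max_{x\in K}\big(d(x,z)^2-d(x,p)^2\big)$, and let $\Psi^*$ be its infimum, which is finite. Note that $\Psi(p)=0$. Start from any $c_1\in K$. Let $u_n\in K$ attain the maximum in $\Psi(c_n)$, and let $c_{n+1}$ lie a fraction $\alpha_n=2/(n+1)$ of the way from $c_n$ to $u_n$. Then $c_{n+1}$ is the running average of $u_1,\dots,u_n$.

Since balls are convex, $d(c_n,u_n)\le\Delta$. So (3) gives, for every $z$,

$$d(c_{n+1},z)^2\le(1-\alpha_n)d(c_n,z)^2+\alpha_n\big(\Psi(z)-\Psi(c_n)\big)+\alpha_n^2\Delta^2 .$$

Multiply by $n(n+1)$ and sum over $n\le L$. The distances telescope, leaving

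$$d(c_{L+1},z)^2+M_L\le\Psi(z)+\frac{4\Delta^2}{L+1},\qquad M_L=\sum_{n=1}^L\frac{2n}{L(L+1)}\Psi(c_n)\ge\Psi^* . \tag{6}$$

Taking $L=2T$ and the infimum over $z$ gives $M_{2T}\le\Psi^*+2\Delta^2/T$. The indices $n>T$ carry at least half the weight in $M_{2T}$. Hence some $n$ with $T<n\le2T$ has $\Psi(c_n)\le\Psi^*+4\Delta^2/T$.

Now use (6) with $L=n-1$ and $z=p$. This gives $d(c_n,p)^2\le-\Psi^*+4\Delta^2/T$. Adding the last two inequalities proves the lemma with $c=c_n$. □

Fix $\lambda>\sqrt2$, and put

$$\beta=\frac12-\frac1{\lambda^2},\qquad T=\lceil2200/\beta\rceil .$$

A *candidate* is a label together with a function

$$g(x)=d(x,c)^2+j\rho^2/T .$$

Here $c$ is a running average of at most $2T$ sample points, $\rho>0$ is a distance between two sample points, and $1\le j\le226T$ is an integer.

**Theorem 5.2.** *Suppose that $\Pi$ classifies a sample with ratio $\lambda>\sqrt2$, and that no cell is empty. For each $p\in\Pi$ there is a candidate $g_p$, with the label of $p$, such that*

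$$g_p(x)\ge\tfrac12d(x,p)^2+\frac{r(p)^2}{36T}\quad\text{for all }x\in\mathcal X, \tag{7}$$

$$g_p(x)\le d(x,p)^2+\frac{272\,r(p)^2}T\quad\text{for }x\text{ in the cell of }p. \tag{8}$$

*Consequently, $g_p(x)\le(1-\beta)g_q(x)$ whenever $x$ is in the cell of $p$ and $q$ has the opposite label.*

**Proof:** By (1), the cell lies within $2.5\,r(p)$ of $p$. Apply Lemma 5.1 to it with $\Delta=5r(p)$, obtaining $c$. Let $\rho=\rho(x)$ for some $x$ in the cell. By convexity and (2), $d(c,p)\le2.5\,r(p)\le15\rho$. So $j=\lceil Td(c,p)^2/\rho^2\rceil+1$ is admissible, and

$$\frac{r(p)^2}{36T}\le\frac{j\rho^2}T-d(c,p)^2\le\frac{72\,r(p)^2}T .$$

The triangle inequality gives $d(x,c)^2+d(c,p)^2\ge\frac12d(x,p)^2$, and so (7) holds. Lemma 5.1 gives (8).

Finally, $r(p)\le2d(x,q)$ by (1). Therefore

$$g_p(x)\le\left(\frac1{\lambda^2}+\frac{1088}T\right)d(x,q)^2\le\frac{1-\beta}2\,d(x,q)^2\le(1-\beta)g_q(x).\qquad\square$$

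### 5.2. Averaging distances

If no new points may be constructed, we can average squared distances instead. The factor $\frac12$ in (7) then becomes $\frac14$.

**Lemma 5.3.** *Let $K,\Delta,p,T$ be as in Lemma 5.1. For a list $u_1,\dots,u_T\in K$, put*

$$F(x)=\frac1T\sum_ld(x,u_l)^2,\qquad A=\frac1T\sum_lF(u_l),\qquad G(x)=F(p)+\frac{F(x)-A}3 .$$

*For every list, $G(x)\ge\frac14d(x,p)^2$ on all of $\mathcal X$. For some list, $G(x)\le d(x,p)^2+\Delta^2/(3T)$ on $K$.*

**Proof:** Let $o$ be the barycentre of the list, and put $v=F(o)$. The triangle inequality gives $A\le4v$. By (4),

$$d(x,p)^2\le\tfrac43d(x,o)^2+4d(o,p)^2\le\tfrac43\big(F(x)-v\big)+4\big(F(p)-v\big)\le4G(x).$$

Now choose the list to maximize $A/6-F(p)$. Replacing $u_l$ by $x\in K$ cannot increase this quantity, which means that

$$\tfrac13\left(F(x)-F(u_l)-\frac{d(x,u_l)^2}T\right)\le d(x,p)^2-d(u_l,p)^2 .$$

Averaging over $l$ gives $G(x)\le d(x,p)^2+F(x)/(3T)$. Since $F(x)\le\Delta^2$, the lemma follows. □

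## 6. Generalization error bounds without covering numbers

We can now state the main result. As before, $\beta=\frac12-\lambda^{-2}$, which is of order $\lambda-\sqrt2$ when $\lambda\le2$.

**Theorem 6.1.** *Let $\mathcal X$ be a Hadamard space, and let $\lambda>\sqrt2$ and $k\ge2$. There is a learner such that, for every distribution $P$, with probability at least $1-\delta$ its output $h$ satisfies*

$$\mathrm{er}_P(h)\le3\min_{|\Pi|\le k}\mathrm{er}^\lambda_{\mathbf z}(\Pi)+\frac Cm\left(\frac{k\ln m}\beta+\ln\frac1\delta\right).$$

*For $\sqrt2<\lambda\le2$, there is a Hadamard space in which every learner has worst-case noise-free expected error of order at least $\min(1,k/(\beta m))$. For $\lambda\le\sqrt2$, no error bound tending to zero holds uniformly over Hadamard spaces, even with $k=2$ and no noise.*

**Proof:** Consider the rules that give $x$ the label of the smallest of at most $k$ candidates at $x$, together with the two constant rules. The learner returns one with least sample error, breaking all ties in a fixed way.

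Given $\Pi$, take the examples that it classifies with ratio $\lambda$. If they do not include both labels, a constant rule classifies them correctly. Otherwise, delete the prototypes with empty cells and apply Theorem 5.2. In either case $\mathrm{er}_{\mathbf z}(h)\le\mathrm{er}^\lambda_{\mathbf z}(\Pi)$. Each rule is described by $k(2T+2)$ sample points and one of $T^{Ck}$ auxiliary values, so Theorem 3.3 gives the bound.

The lower bounds follow from Theorems 4.1 and 4.2(a), by the facts recalled in Section 3.1. □

An exhaustive search over these rules takes time exponential in $k$. This can be avoided by letting every prototype contribute to a discriminant, as in [5]. We count as one step a distance evaluation, the construction of a point on a geodesic, or an elementary operation on real numbers.

**Theorem 6.2.** *For each $\lambda>\sqrt2$ there are a constant $a$ and an algorithm with the following property. Let $\mathcal X$ be a Hadamard space, and let $P$ be noise-free with ratio $\lambda$ for $k$ prototypes. Given $k$ and $\mathbf z$, the algorithm takes at most $(km)^a$ steps. With probability at least $1-\delta$, its output $h$ satisfies*

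$$\mathrm{er}_P(h)\le\frac Cm\left(k^a\ln^2m+\ln\frac1\delta\right).$$

**Proof:** If only one label occurs, return it. Otherwise put $\nu=\lceil\ln(2k)/\beta\rceil$. For a candidate $g$ with label $\ell_g$, define

$$\psi_g(i)=b_i\,\ell_g\left(\frac{\rho(x_i)^2}{900\,T\,g(x_i)}\right)^{\nu}.$$

The algorithm lists all candidates, of which there are at most $m^{CT}$. It keeps those with $|\psi_g(i)|\le1$ for every $i$.

Let $\Pi$ classify the sample with ratio $\lambda$, with no empty cell. We first check that every $g_p$ of Theorem 5.2 is kept. By Lemma 2.1, $\rho(x_i)\le d(x_i,p)+3.5\,r(p)$ for every $i$. So, by (7),

$$\rho(x_i)^2\le2d(x_i,p)^2+25\,r(p)^2\le900\,T\,g_p(x_i).$$

Next, let $x_i$ be in the cell of $p$. By (1), (2) and (8), $g_p(x_i)\le7r(p)^2\le252\rho(x_i)^2$. Hence $\psi_{g_p}(i)\ge(3\cdot10^5T)^{-\nu}$. Other prototypes of the same label contribute positively. Each opposite prototype $q$ has

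$$|\psi_{g_q}(i)|\le(1-\beta)^\nu\psi_{g_p}(i)\le\frac{\psi_{g_p}(i)}{2k}.$$

Therefore, for every $i$,

$$\frac1{|\Pi|}\sum_{q\in\Pi}\psi_{g_q}(i)\ge\theta:=\frac{(3\cdot10^5T)^{-\nu}}{2k}.$$

It follows that, under any probability weights on the sample, some kept candidate has mean value of $\psi_g$ at least $\theta$.

We now boost, in the manner of [15]. Start with weight $1$ on each example. In each round, choose the kept candidate $g$ with the largest weighted mean of $\psi_g$, and multiply weight $i$ by $\exp(-\theta\psi_g(i)/2)$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, the total weight is multiplied by at most $1-\theta^2/4$.

After $L=\lceil4\theta^{-2}\ln(2m)\rceil$ rounds, every weight is less than $1$. So the chosen candidates $g_1,\dots,g_L$ satisfy $\sum_l\psi_{g_l}(i)>0$ for all $i$. Equivalently,

$$h(x)=\mathrm{sgn}\sum_{l=1}^L\ell_{g_l}\,g_l(x)^{-\nu}$$

classifies the whole sample correctly. For fixed $\lambda$, the number $T$ is constant and $1/\theta$ is polynomial in $k$. This gives the running time, and Theorem 3.3 gives the error bound. □

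Call a learner *relational* if its prediction at $x$ depends only on the training labels and the pairwise distances among $x_1,\dots,x_m,x$.

**Theorem 6.3.** *For $\lambda>2$, the error bound of Theorem 6.1 is achieved in every Hadamard space by a relational learner, with $\beta$ replaced by $\beta'=\frac14-\lambda^{-2}$. On the other hand, for every $m$ there is a Hadamard space in which every relational learner has expected error at least $\frac14$ on some distribution that two prototypes classify with ratio $2$.*

**Proof:** Let $T=\lceil160/\beta'\rceil$. Use as candidates the functions $F(x)/3+j\rho^2/T$, where $F$ is formed as in Lemma 5.3 from $T$ sample points, $\rho$ is a distance between sample points, and $j$ is an integer with $|j|\le48T$. The learner of Theorem 6.1 is then relational.

As before, we may assume that no cell is empty. The cell of $p$ now lies within $r(p)$ of $p$. Take the list given by Lemma 5.3 for this cell, and choose $\rho$ as in Theorem 5.2. Then $|F(p)-A/3|\le\frac43r(p)^2\le48\rho^2$. Round $F(p)-A/3$ up to a multiple of $\rho^2/T$. This gives a candidate with $g_p(x)\ge\frac14d(x,p)^2$ everywhere. For $x$ in the cell, and $q$ of the opposite label,

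$$g_p(x)\le d(x,p)^2+\frac{38\,r(p)^2}T\le\left(\frac1{\lambda^2}+\frac{152}T\right)d(x,q)^2<\tfrac14d(x,q)^2\le g_q(x).$$

The proof of Theorem 6.1 now applies.

For the lower bound, put $N=2m$. Let $Y$ be a metric star with centre $o$ and $N$ legs of length $\frac12$, ending at $t_1,\dots,t_N$. Given $S\subseteq[N]$, define points of $Y\times Y\times\mathbb R$ by

$$x_i=(t_i,o,0)\quad(i\in S),\qquad x_i=(o,t_i,1/\sqrt2)\quad(i\notin S).$$

All their pairwise distances equal $1$, whatever $S$ is.

Glue a copy of $Y\times[0,\infty)$ along $Y\times\{o\}\times\{0\}$, and let $p$ be its point $(o,1/(2\sqrt3))$. Then

$$d(p,x_i)=\sqrt{\tfrac1{12}+\tfrac14}=\tfrac1{\sqrt3}\quad(i\in S),\qquad d(p,x_i)=\tfrac1{2\sqrt3}+\tfrac{\sqrt3}2=\tfrac2{\sqrt3}\quad(i\notin S).$$

Construct $q$ in the same way along $\{o\}\times Y\times\{1/\sqrt2\}$. The pair $p,q$ classifies the labeling $S$ with ratio $2$. Glue the $2^N$ resulting spaces at a point, so that the ambient space does not depend on $S$.

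Choose $S$ uniformly at random, and let $P$ be uniform on its $N$ labeled points. With probability at least $\frac12$, the test point is not in the sample. Its label is then independent of everything the learner sees. So the expected error, averaged over $S$, is at least $\frac14$. □

For Wasserstein spaces, apply Theorems 4.3 and 4.4 with $\mu=\sqrt3+\epsilon/2$, together with Theorem 4.2(c).

**Corollary 6.4.** *Let $\lambda=\sqrt3+\epsilon$, with $0<\epsilon\le1$. For every $n$, distributions on $\mathcal W_n$ that are noise-free with ratio $\lambda$ for $k$ prototypes can be learnt, with probability at least $1-\delta$, to error*

$$\frac Cm\left(\frac k{\epsilon^3}\ln^2\frac k\epsilon+\ln\frac1\delta\right).$$

*For $\lambda<\sqrt3$ and $n\ge3$, we have $V_{2,\lambda}(\mathcal W_n)=\infty$, so no distribution-free bound tending to zero is possible.*

We return finally to the sphere-of-influence classifiers.

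**Theorem 6.5.** *Let $\mathcal C$ be a class of metric spaces with critical ratio $\lambda^*$, and put $\kappa=\frac12(1-1/\lambda^*)$. For every $\epsilon>0$ there is a constant $B$, depending only on $\mathcal C$ and $\epsilon$, such that the following hold for all $\mathcal X\in\mathcal C$ and $k\ge2$.*

*(a) If $\gamma\ge(\kappa+\epsilon)k$, then $U_{k,\gamma}(\mathcal X)\le Bk\ln^2k$.*

*(b) If $\gamma\ge2(\kappa+\epsilon)k$, then for every $P$, with probability at least $1-\delta$, every set $\Pi$ of at most $k$ prototypes satisfies*

$$\mathrm{er}_P(\mathrm{sgn}f_\Pi)\le2\,\mathrm{er}^\gamma_{\mathbf z}(f_\Pi)+\frac Bm\left(k\ln^2m+\ln\frac1\delta\right).$$

*The three classes below have the values shown. For each of them the threshold in (a) is sharp when $k$ is even: $U_{k,\gamma}$ is unbounded over the class whenever $\gamma<\kappa k$.*

| Class | $\lambda^*$ | $\kappa$ |
|---|---|---|
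| Hadamard spaces | $\sqrt2$ | $(2-\sqrt2)/4\approx0.146$ |
| The spaces $\mathcal W_n$, $n\ge3$ | $\sqrt3$ | $(3-\sqrt3)/6\approx0.211$ |
| All metric spaces | $3$ | $1/3$ |

**Proof:** Choose $\mu>\lambda^*$ and $J$ so that $\frac12(1-1/\mu+1/J)<\kappa+\epsilon$. Then $D_\mu$ is bounded over $\mathcal C$. On any $n$ points, Theorem 4.5 gives a cover of radius less than $(\kappa+\epsilon)k$, whose size has logarithm at most $B'k\ln^2(2n)$. Here $B'$ depends only on $\mathcal C$ and $\epsilon$.

In (a), a labeling classified with margin $\gamma$ is the sign pattern of a vector in the cover. If all labelings occur, then $n\ln2\le B'k\ln^2(2n)$, which gives the bound. Part (b) follows from Theorem 3.2.

The values of $\lambda^*$ follow from Section 3.1 and Theorems 4.1–4.3. For sharpness, take the $\lambda^*$-patterns of Theorem 4.2, with distortion sufficiently close to $1$ in the Wasserstein case. Replace each of $p_S$ and $q_S$ by $k/2$ distinct points close to it. By continuity, every labeling is then classified with margin as close as we please to $(k/2)(1-1/\lambda^*)=\kappa k$. □

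These bounds may be compared with earlier ones. For a space of diameter $1$, the leading term of [5, Theorem 5.1] is proportional to the covering number of $\mathcal X$ at scale $\gamma/(4(2R+1))$, where $R\ge\sum_p1/r(p)$. That result applies at every margin. For the larger margins of Theorem 6.5(b), the covering number, the diameter and $R$ are all replaced by $k\ln^2m$. For the three classes above, with $k$ even and $\gamma<\kappa k$, no learner can avoid some dependence on the space.

The thresholds of [8] concern arbitrary metric spaces. They are $3$ for a sphere with fixed radii and $1/3$ for bounded linear combinations of distance functions, and the last row of the table is their counterpart here. Without a margin, the VC-dimension of spheres grows with the dimension even in spaces of constant curvature [11]. We know of no earlier dimension-free bound, at a ratio below $3$, that applies to all Hadamard spaces or to Wasserstein spaces.

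## 7. Conclusions

The critical ratio of a class of metric spaces separates the ratios at which nearest-prototype classifiers can be learnt uniformly over the class from those at which they cannot. It is $\sqrt2$ under non-positive curvature and $\sqrt3$ for quadratic optimal transport in three or more dimensions. The first value is already forced by phylogenetic trees and by covariance matrices. In Hadamard spaces, ratios in $(\sqrt2,2]$ can be exploited by a learner that moves prototypes along geodesics, but not in general by one that sees only the distance matrix.

Some questions remain. We do not know the correct power of $\epsilon$ in Corollary 6.4, whether learning is possible at exactly $\sqrt3$, or whether there is an efficient algorithm just above that ratio. The exponent in Theorem 6.2 grows as $\lambda$ approaches $\sqrt2$, and it would be useful to attain the sample size of Theorem 6.1 in polynomial time.

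## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of FOCS*, 2023.

[2] S. Aiyer, Y. Mansour, S. Moran, H. Shao and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

[3] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS*, 2021.

[4] A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, 51, 2018.

[5] M. Anthony and J. Ratsaby. Classification based on prototypes with spheres of influence. *Information and Computation*, 256, 2017.

[6] M. Anthony and J. Ratsaby. Large width nearest prototype classification on general distance spaces. *Theoretical Computer Science*, 738, 2018.

[7] M. Arnaudon and F. Nielsen. On approximating the Riemannian 1-center. *Computational Geometry*, 46, 2013.

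[8] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[9] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *Proceedings of SODA*, 2003.

[10] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2), 1998.

[11] G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

[12] L. J. Billera, S. P. Holmes and K. Vogtmann. Geometry of the space of phylogenetic trees. *Advances in Applied Mathematics*, 27, 2001.

[13] M. R. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.

[14] K. Crammer, R. Gilad-Bachrach, A. Navot and N. Tishby. Margin analysis of the LVQ algorithm. In *Advances in Neural Information Processing Systems 15*, 2002.

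[15] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

[16] A. Goel, P. Indyk and K. Varadarajan. Reductions among high dimensional proximity problems. In *Proceedings of SODA*, 2001.

[17] L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 60(9), 2014.

[18] B. Hammer, D. Hofmann, F.-M. Schleif and X. Zhu. Learning vector quantization for (dis-)similarities. *Neurocomputing*, 131, 2014.

[19] S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

[20] N. Littlestone and M. K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

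[21] A. Sato and K. Yamada. Generalized learning vector quantization. In *Advances in Neural Information Processing Systems 8*, 1995.

[22] K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338, 2003.

[23] V. Zolotov. Markov type constants, flat tori and Wasserstein spaces. *Geometriae Dedicata*, 195, 2018.
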